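# The Price of Local Reward Automata in Multi-Agent Rational Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite-horizon stochastic games where each of $n$ agents has an $\mathrm{LTL}_f$ objective, Nash equilibria exist in strategies that read the product of all the agents' reward automata. Independent learners, however, may be given only their own automaton. We ask how close to equilibrium such agents can come, and determine the worst case exactly. With no further memory, no $\varepsilon<1$ can be guaranteed, even for two agents. One private coin per episode brings the optimal $\varepsilon$ to $1-\frac1n(1-\frac1n)^{n-1}$. With public randomness and mutual sharing of automata it is $1-1/\chi_f$, where $\chi_f$ is the fractional chromatic number of the graph of pairs that do not share. If each agent may run $r$ automata, the best assignment achieves exactly $1-1/\lceil n/r\rceil$. Our construction also shows that $3/4$ is the optimal approximation for bimatrix games without communication. This closes the gap between $0.501$ and $3/4$ left by Goldberg and Pastink, and we obtain the optimal constant for every number of players.

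**Keywords:** Rational Synthesis, Reward Automata, General-Sum Games, Approximate Equilibria, Communication Complexity

## 1 Introduction

*Rational synthesis* [8] looks for strategies that meet temporal goals and from which no agent wishes to deviate. A goal written in Linear Temporal Logic on Finite Traces ($\mathrm{LTL}_f$ [6]) compiles into a finite automaton, called a *reward automaton* or *monitor*. Its state is all that a lone agent needs to remember. With several agents, a best reply also depends on what the others will do, and hence on their monitors.

Adalat, Hamel-De le Court and Belardinelli [1] approach rational synthesis through reinforcement learning. Their theory lets every agent read the *composite* monitor, the product of all the individual ones, and exact equilibria then exist. The composite can be exponentially large in the number of agents, and running it requires knowing everyone's objective. The independent learners in their experiments instead receive only the state of their own monitor [1, Appendix C]. Stability is assessed by training the same learner further, so the deviator has the same restricted input.

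This raises a question that comes before any question of convergence. *How close to equilibrium can a profile be when each agent runs only its own monitor, or only some of the others?*

We show that, in the worst case, nothing beats taking turns: one agent, or one group that shares its monitors, pursues its goals while everybody else follows a fixed default. The achievable stability is set by how well the agents can agree on whose turn it is.

**Contributions.** (i) We determine the worst-case exploitability of own-monitor profiles with public, private or no initial randomness, and with public randomness we do so for every pattern of mutual sharing. (ii) We find the exact trade-off between stability and the number of monitors per agent. (iii) We determine the best approximation of Nash equilibrium achievable without communication in $n$-player normal-form games, which was left open for $n=2$ in [10]. (iv) We show that own monitors always suffice for seven of the eight objective profiles used in [1], but not for the eighth.

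Appendix A contains all proofs.

## 2 Preliminaries

**Games and Monitors.** We use the model of [1]. A finite concurrent stochastic game has agents $[n]=\{1,\dots,n\}$ with $n\ge2$, an initial state $s_0$, a transition kernel $\mathcal P$, and a labelling $\mathcal L$ of states by sets of atoms. An episode ends after at most $H$ transitions, by a rule that depends on the state and the time. Agent $i$ has an $\mathrm{LTL}_f$ objective $\varphi_i$, and its utility $u_i$ is the probability that the label trace satisfies $\varphi_i$. An agent that prefers a low probability is modelled by negating its formula. We write $\mathsf X,\mathsf F,\mathsf G,\mathsf U$ for next, eventually, always and until.

The *monitor* of agent $i$ is the minimal deterministic automaton of $\varphi_i$. Its transition function is $\delta_i$, and $m^i_t$ is its state after reading $\mathcal L(s_0)\cdots\mathcal L(s_t)$. We require minimality because a redundant automaton could store anything. Two prefixes with the same accepted continuations therefore lead to the same state. In particular, $m_t^i$ depends only on the atoms that occur in $\varphi_i$.

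A *dummy* is an agent with one action and objective $\top$. Its monitor carries no information.

**Local Strategies.** We specify who runs which monitor, and what randomness persists through an episode.

**Definition 1 (Monitor Assignment).** An *assignment* is a tuple $K=(K_1,\dots,K_n)$ with $i\in K_i\subseteq[n]$. Agent $i$ *runs* the monitors in $K_i$. The assignment is *symmetric* if $j\in K_i$ implies $i\in K_j$. Two agents are *strangers* if neither runs the other's monitor, and $D_K$ is the graph on $[n]$ that joins strangers. We write $K^{\mathrm{own}}$ for the assignment $K_i=\{i\}$.

**Definition 2 (Local Profile).** In a *$K$-local profile*, agent $i$ draws its action at time $t$, with fresh independent randomness, from a distribution determined by $t$, $s_t$, $(m^j_t)_{j\in K_i}$ and the seeds it sees. *Seeds* are independent finite random variables drawn once, before the episode. We consider three regimes:

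- $\mathrm{none}$: there are no seeds;
- $\mathrm{priv}$: each agent sees a seed of its own;
- $\mathrm{pub}$: in addition, one seed is seen by all agents.

In a profile *with $B$ spare states*, each agent may also use a value in $[B]$ that is an arbitrary function of the entire history and of the seeds it sees.

The strategy space of [1] is the seedless case with $K_i=[n]$. Their feed-forward independent learners produce seedless $K^{\mathrm{own}}$-local profiles. Spare states model additional memory, and we allow them only where stated.

**Definition 3 (Exploitability).** The *exploitability* of a profile $\vec\sigma$ is
$$\mathsf{Exploit}(\vec\sigma)=\max_i\ \sup_{\sigma_i'}\ \big[u_i(\sigma_i',\sigma_{-i})-u_i(\vec\sigma)\big],$$
where $\sigma_i'$ may depend on the history and on the seeds that agent $i$ sees. The profile is an *$\varepsilon$-Nash equilibrium* ($\varepsilon$-NE) if $\mathsf{Exploit}(\vec\sigma)\le\varepsilon$.

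Against a seedless local profile, a deviator faces a Markov decision process (MDP) on the composite product. Memoryless deviations on that product then attain the supremum, so Definition 3 agrees with the definition in [1].

**Problem Statement.** We seek the stability that local profiles can guarantee in every game.

**Definition 4 (Price of an Assignment).** For a regime $R\in\{\mathrm{none},\mathrm{priv},\mathrm{pub}\}$, let
$$\mathsf{Price}_R(K)=\sup\ \inf_{\vec\sigma}\ \mathsf{Exploit}(\vec\sigma).$$
The supremum ranges over all $n$-agent games, horizons and objectives, and the infimum over $K$-local profiles in regime $R$.

If $\varepsilon<\mathsf{Price}_R(K)$, some game has no local $\varepsilon$-NE. Rational synthesis over local strategies is then infeasible in that game, whatever the probability thresholds and the learning algorithm.

Two quantities appear in the answers. The first is
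$$\theta_n=\max_{p\in[0,1]}p(1-p)^{n-1}=\tfrac1n\big(1-\tfrac1n\big)^{n-1}.$$
The second is the *fractional chromatic number* $\chi_f(D)$ of a graph $D$ [17]. It is characterised by
$$1/\chi_f(D)=\max_I\ \min_i\ \Pr(i\in I),\tag{1}$$
where $I$ ranges over random independent sets of $D$.

## 3 The Price of Local Monitors

Table 1 summarises the exact values. All the lower bounds come from one game and its variants.

| Monitors | Seeds | Price | Result |
|---|---|---|---|
| Any symmetric $K$ | public | $1-1/\chi_f(D_K)$ | Theorem 1 |
| Best $K$ with $r$ monitors each | public | $1-1/\lceil n/r\rceil$ | Theorem 2 |
| Own monitor only | private | $1-\theta_n$ | Theorem 3 |
| Any $K$ with two strangers | none | $1$ | Theorem 4 |

*Table 1: Worst-case exploitability of the best local profile.*

**The Collision Game.** We want rivals to obstruct one another whenever both pursue their goals, while a fully informed agent can almost always succeed. Let $q$ be a power of two and $\mathbb F$ the field with $q$ elements. A *line* is a set $\{(x,ax+b):x\in\mathbb F\}$ with $a,b\in\mathbb F$. We write $x(z)$ for the first coordinate of a point $z\in\mathbb F^2$.

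**Definition 5 (Collision Game).** Let $D$ be a graph on $[n]$, and call adjacent agents *rivals*. A *round* has two parts.

*Deal.* Independently for each ordered pair $(i,j)$ of rivals, nature draws a uniform line $\ell_{ji}$ and a uniform point $z_{ij}\in\ell_{ji}$. The *hand* of agent $i$ is $h_i=(z_{ij},\ell_{ij})_j$, where $j$ ranges over its rivals.

*Play.* For each rival $j$, agent $i$ submits an announcement $y_{ij}\in\mathbb F^2$ and a guess $g_{ij}\in\mathbb F$. It is *truthful* if $y_{ij}=z_{ij}$ for every rival $j$. It *wins* if it is truthful and, for every rival $j$,
$$y_{ji}\in\ell_{ij}\ \Longrightarrow\ g_{ij}=x(y_{ji}).\tag{2}$$

The game $\Gamma(D,q)$ plays one round with $H=3$.

1. From an unlabelled $s_0$, nature moves to a state labelled with the atom $\mathsf{deal}$ and with the hands. Each hand is written in binary on its own atoms.
2. Every deal state leads to the same unlabelled *choice state*, the only state at which agents have a choice.
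3. The joint action leads to an outcome state whose label records that action on further atoms.

Agent $i$'s objective is $\varphi_i=\mathsf G(\mathsf{deal}\to\psi_i)$. Here $\psi_i$ expresses that $i$ wins, as a Boolean combination of the atoms of $h_i$ and of formulas $\mathsf{XX}p$ for action atoms $p$.

Each bit of $ax+b$ is a parity of $O(\log^2q)$ monomials, so the formulas can be taken of size polynomial in $n$ and $\log q$. The monitors have $q^{O(n)}$ states.

We say that $j$ *forges against* $i$ if $y_{ji}\in\ell_{ij}\setminus\{z_{ji}\}$. We say that $i$ is *lucky against* $j$ if $g_{ij}=x(z_{ji})$. The *informed strategy* of agent $i$ remembers the deal, is truthful, and guesses $g_{ij}=x(z_{ji})$. Two facts follow directly from (2):

- **(F1)** If $i$ wins, it is lucky against every truthful rival.
- **(F2)** The informed strategy wins unless some rival forges against $i$.

**Lemma 1 (Forgery and Luck Are Rare).** *Consider a $K$-local profile in $\Gamma(D,q)$, in any regime, with $B$ spare states. Let $i$ and $j$ be rivals. If $i\notin K_j$, then $j$ forges against $i$ with probability at most $B/q$. If $j\notin K_i$, then $i$ is lucky against $j$ with probability at most $B/q$.*

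The proof is in Appendix A.1. The lines form a classical authentication code [9]. Without them, a rival could announce random points, defeat even the informed strategy, and so remove every incentive to deviate. With them, a stranger can obstruct agent $i$ essentially only by announcing its true point, which a deviator can predict.

### 3.1 Public Seeds

A public seed can select a group of agents that all run one another's monitors. The group plays an exact equilibrium among itself while the others follow a default. The best lottery over such groups is optimal among all local profiles.

**Theorem 1 (Price with Public Seeds).** *For every symmetric assignment $K$,*
$$\mathsf{Price}_{\mathrm{pub}}(K)=1-1/\chi_f(D_K).$$
*Moreover, for any assignment $K$, every $K$-local profile in $\Gamma(D_K,q)$ with public seeds and $B$ spare states has exploitability at least $1-1/\chi_f(D_K)-2nB/q$.*

The proof is in Appendix A.2. Own monitors give $1-1/n$, and five agents on a ring who share with their neighbours give $3/5$. Now fix $n$ and take $B=\lfloor\sqrt q\rfloor$. Additional memory holding a small constant fraction of a monitor's bits then does not lower the price, however that memory is updated.

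### 3.2 Monitor Budgets

Suppose each agent can afford $r$ monitors. Mutual sharing may look wasteful, since one-way sharing can connect twice as many pairs on the same budget. Nevertheless, disjoint teams are optimal.

**Theorem 2 (Optimal Use of $r$ Monitors).** *If $K_i\neq[n]$ for some $i$, then $\mathsf{Price}_{\mathrm{pub}}(K)\ge1/2$. For $1\le r\le n$, minimising over all assignments, symmetric or not, gives*
$$\min_{K:\ |K_i|\le r\ \forall i}\mathsf{Price}_{\mathrm{pub}}(K)=1-\frac1{\lceil n/r\rceil}.$$

The proof is in Appendix A.3. Thus any guarantee below $1/2$ requires every agent to run every monitor. Choosing the assignment after seeing the game helps by at most a constant factor in $r$.

**Proposition 1 (Game-Dependent Assignments).** *For all $n$, $r$ and $\eta>0$ there is a single game with the following property. For every $K$ with all $|K_i|\le r$, every $K$-local profile with public seeds has exploitability at least $1-6r/n-\eta$.*

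The proof is in Appendix A.4.

### 3.3 Private Seeds

Without a public seed, each agent must decide alone whether it is its turn. If each does so with probability $1/n$, a given agent is the only active one with probability $\theta_n$. This is the per-user throughput of slotted ALOHA [2], and it cannot be improved.

**Theorem 3 (Price with Private Seeds).** *$\mathsf{Price}_{\mathrm{priv}}(K^{\mathrm{own}})=1-\theta_n$. The upper bound uses one biased bit per agent, and the lower bound holds with $H=3$.*

The proof is in Appendix A.5. The optimal guarantee requires only that each agent solve a single-agent MDP. The lower bound also limits what a deviation search can reveal when it uses the learner's own inputs.

**Corollary 1 (Local Deviation Checks).** *For every $\eta>0$, some game has a seedless $K^{\mathrm{own}}$-local profile with exploitability at least $1-\theta_n-\eta$ in which no agent has a profitable own-monitor deviation.*

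The proof is in Appendix A.6.

### 3.4 No Seeds

Fresh randomisation cannot replace a seed, because a memoryless agent does not remember its decision. It could try to store the decision in its monitor, by deliberately violating its objective at the outset with some probability. We rule this out by repeating the round from a random starting time. An agent that has won every round so far cannot tell whether play has only just begun.

**Theorem 4 (Price without Seeds).** *If two agents are strangers under $K$, then $\mathsf{Price}_{\mathrm{none}}(K)=1$. In particular, for every $\varepsilon<1$ some two-agent game has no $\varepsilon$-NE in which each agent's strategy depends only on the state, the time and its own monitor.*

The proof is in Appendix A.7. For two agents with their own monitors, the price is therefore $1$ with no seed, $3/4$ with private seeds and $1/2$ with a public seed.

### 3.5 Equilibria without Communication

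The collision game also applies to the model of Goldberg and Pastink [10]. Consider $n$-player normal-form games with $N$ actions per player and payoffs in $[0,1]$. In a *protocol*, each player initially knows only its own payoff function. The players may exchange messages and use private or shared randomness, and then each outputs a mixed strategy. The protocol *guarantees* $\varepsilon$ if, on every game, the expected exploitability of its output is at most $\varepsilon$.

**Theorem 5 (Optimal Communication-Free Approximation).** *There is a deterministic protocol with no messages that guarantees $1-\theta_n$. If a protocol with at most $B$ possible transcripts guarantees $\varepsilon$, then*
$$\varepsilon\ \ge\ 1-\theta_n-4n^2B\,N^{-1/(3n-3)}.$$

The proof is in Appendix A.8. For $n=2$, the optimal constant was placed between $0.501$ and $3/4$ in [10], and Theorem 5 shows that it is $3/4$. It remains $3/4$ with $c\log_2N$ bits of interactive communication for any $c<1/3$. By comparison, $\lceil\log_2N\rceil$ bits achieve $1/2$ [5, 10].

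## 4 Analysis of the Benchmark Objectives

The results above are worst cases over objectives. We now examine the objectives used in [1], with arbitrary dynamics and with the state and time observed. Call a monitor state *settled* if the states reachable from it are all accepting or all rejecting, and *live* otherwise.

**Proposition 2 (When Own Monitors Suffice).** *Suppose each monitor $i$ has a base state $b_i^t$ for each time $t$, the same for agents with the same objective, such that the following holds after every word of length $t+1$. If monitor $i$ is live and not in $b_i^t$, then every monitor $j$ with $\varphi_j\ne\varphi_i$ is settled. Then every game with these objectives has a seedless $K^{\mathrm{own}}$-local exact Nash equilibrium.*

The proof is in Appendix A.9. The hypothesis covers seven of the eight benchmarks.

- In Coins, Territory and both Capture tasks, each objective has the form $\mathsf X(\alpha\,\mathsf U\,\beta)$ or $\mathsf{XG}\alpha$ with $\alpha,\beta$ propositional. Only one live state is reachable at each time.
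- In Stag Hunt, both agents have the same objective.
- In both Classic tasks, the intruders share an objective. Its second live state is entered only when the goal is reached, which settles the guard's monitor.

The remaining benchmark is Commons Harvest, where
$$\varphi_i=\mathsf X(\mathsf G\neg\mathsf{zapped}_i\wedge\mathsf F\,\mathsf{apple}_i).$$

**Proposition 3 (Safe Harvest Objectives).** *There is a game with these objectives and $H=3$ in which every $K^{\mathrm{own}}$-local profile, even with private seeds, has exploitability at least $1/10$.*

The proof is in Appendix A.10. The bound is twice the tolerance $\varepsilon=0.05$ used in [1]. It concerns the objectives, and makes no claim about the particular Commons Harvest dynamics or the profiles learned there.

## 5 Related Work

Our setting and question come from Adalat et al. [1]. Neary et al. [16] decompose a cooperative task into local reward machines, without incentive constraints. Le Roux and Pauly [14] derive finite-memory equilibria from finite-memory determinacy in games on graphs. Zhu and Lin [19] study strategies that recall a fixed number of steps, and Hansen et al. [12] study limited public memory in zero-sum stochastic games. Seedless local strategies have imperfect recall, under which exact equilibria may fail to exist [18]. We know of no earlier bound on the exploitability caused by omitting other agents' monitors.

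The closest technical work is that of Goldberg and Pastink [10]. Their $3/4$ protocol is the case $n=2$ of our private-seed profile, and their $0.501$ is the best earlier lower bound without communication that we know of. They also show that $1/2$ is optimal for one-way communication. The list of guesses in Appendix A.3 adapts their Lemma 1, and the first sentence of Theorem 2 is the counterpart of that result. Göös and Rubinstein [11] prove nearly quadratic communication bounds for small constant $\varepsilon$.

The constants $1/2$ and $1-1/n$ also arise for strategies of small support [3, 5, 7, 13]. Local strategies have no restriction on support. The point–line code is due to Gilbert, MacWilliams and Sloane [9], and Lemma 4 is the usual mixing bound for point–line incidences. Lemma 2 is a multigraph case of a bound of Caro and Hansberg [4]. We include short proofs of both lemmas.

## 6 Conclusions and Future Work

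Every agent needs the whole composite monitor for any general guarantee below $1/2$. With fewer monitors, the best guarantee is that of a scheduling problem: a fractional colouring with public seeds, and random access with private ones. Without seeds, a single pair of strangers removes every guarantee.

We have not determined the public-seed price of each individual asymmetric assignment, or the private-seed price under partial sharing. Our lower bounds approach their limits as the action sets grow, so the prices for a fixed number of actions also remain open. Finally, Proposition 2 is only a sufficient condition, and it would be useful to characterise the objective profiles for which own monitors suffice.

## Appendix A: Technical Details

Throughout, each agent has a *default* strategy that plays one fixed legal action in each state.

### A.1 Proof of Lemma 1

At the choice state, the trace so far, restricted to the atoms of $\varphi_k$, is determined by $h_k$. Hence the state of monitor $k$ is a function of $h_k$.

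Suppose $i\notin K_j$. Fix $c\in[B]$ and consider the announcement $y_{ji}$ that $j$ would make with spare value $c$. It is determined by the seeds, $j$'s fresh randomness and the hands other than $h_i$. Conditionally on these, $\ell_{ij}$ is uniform among the $q$ lines through $z_{ji}$. At most one of those lines contains any given second point. So this announcement is a forgery with probability at most $1/q$. The actual announcement is one of these $B$ candidates, however the spare value is chosen, and a union bound gives $B/q$.

Suppose $j\notin K_i$. For a fixed spare value, $g_{ij}$ is determined by the seeds, $i$'s fresh randomness and the hands other than $h_j$. Conditionally on these, $z_{ji}$ is uniform on $\ell_{ij}$, so $x(z_{ji})$ is uniform in $\mathbb F$. The same union bound applies. ∎

### A.2 Proof of Theorem 1

*Upper bound.* Let $K$ be symmetric and let $I$ be an independent set of $D_K$. Then $I\subseteq K_i$ for every $i\in I$. Fix the agents outside $I$ to their defaults. The members of $I$ now face a finite-horizon stochastic game with terminal payoffs on the states $(s,(m^j)_{j\in I},t)$.

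Backward induction, with Nash's theorem [15] at each state, gives a Markov equilibrium $\vec\sigma^I$ of this game. Together with the defaults it is $K$-local. A deviating member of $I$ faces an MDP on the same states, so it gains nothing from history-dependent deviations.

Let the public seed be a random independent set $I$ attaining (1), and play $\vec\sigma^I$. Conditionally on the seed, a deviation by $i$ gains at most $0$ if $i\in I$, and at most $1$ otherwise. Its expected gain is at most $\Pr(i\notin I)\le1-1/\chi_f(D_K)$.

*Lower bound.* In $\Gamma(D_K,q)$ all rivals are strangers, so both parts of Lemma 1 apply to every pair of rivals. Let $I$ be the random set of agents that win without being lucky against any rival. Winners are truthful, so (F1) shows that $I$ is independent in $D_K$.

By (1), some agent $i$ has $\Pr(i\in I)\le1/\chi_f(D_K)$. Therefore
$$u_i\le1/\chi_f(D_K)+nB/q.$$
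By (F2) and Lemma 1, the informed strategy gives $i$ at least $1-nB/q$. Subtracting gives the stated bound. Taking $B=1$ and $q\to\infty$ gives the price. ∎

### A.3 Proof of Theorem 2

Form a multigraph on $[n]$ with one edge $\{i,j\}$ for each ordered pair $(i,j)$ such that $j\in K_i\setminus\{i\}$. Mutual sharing gives a double edge. Call a set $U\subseteq[n]$ *sparse* if each of its vertices meets at most one edge inside $U$.

**Lemma 2 (Large Sparse Sets).** *If $|K_i|\le r$ for all $i$, then some sparse set has size at least $\lceil n/r\rceil$.*

*Proof.* Let $\alpha$ be the largest size of a sparse set, and let $e(U)$ count the edges inside $U$. Given $W\subseteq[n]$, choose $U\subseteq W$ maximising $3|U|-2e(U)$. No vertex of $U$ meets two edges inside $U$, since removing it would increase this quantity. Hence $U$ is sparse and $|U|\le\alpha$. Every vertex of $W\setminus U$ has at least two edges to $U$, since otherwise adding it would increase the quantity.

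Start with $W_0=[n]$. For $k=1,\dots,r$, choose such a set $U_k\subseteq W_{k-1}$ and put $W_k=W_{k-1}\setminus U_k$. At least $2|W_k|\ge2(n-k\alpha)$ edges join $U_k$ to $W_k$, and these edge sets are disjoint for different $k$. There are at most $(r-1)n$ edges in total, so
$$(r-1)n\ \ge\ \sum_{k=1}^r2(n-k\alpha)=2rn-r(r+1)\alpha.$$
Thus $\alpha\ge n/r$. ∎

**Lemma 3 (Sparse Sets Force Instability).** *If $U$ is sparse and non-empty, then $\mathsf{Price}_{\mathrm{pub}}(K)\ge1-1/|U|$.*

*Proof.* The connected components of $U$, which we call *units*, are singletons and pairs. In a pair, one agent, the *leader*, runs the monitor of the other, the *follower*, but not conversely. Agents in different units are strangers. Make all agents outside $U$ dummies.

*The game.* Deal as in Definition 5, with units in place of agents and with every two units rivals. Each member of a unit $P$ receives a copy of the hand $(z_{PQ},\ell_{PQ})_{Q\ne P}$ on its own atoms. The leader of a pair $P$ also receives an independent uniform $w_P\in\mathbb F$.

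Each $i\in P$ submits $y_{iQ}\in\mathbb F^2$ and $g_{iQ}\in\mathbb F$ for every $Q\ne P$. A leader also submits a value $v_P\in\mathbb F$. A follower also submits a list $\Lambda_P\in\mathbb F^L$, where $L$ is a parameter.

Call $P$ *disturbed* if $y_{jP}\in\ell_{PQ}$ for some $Q\ne P$ and $j\in Q$. Agent $i\in P$ wins if all of the following hold.

- (W1) It is truthful: $y_{iQ}=z_{PQ}$ for all $Q\ne P$.
- (W2) For all $Q\ne P$ and $j\in Q$, if $y_{jP}\in\ell_{PQ}$ then $g_{iQ}=x(y_{jP})$.
- (W3) If $i$ is a leader, then $v_P=w_P$.
- (W4) If $i$ is a follower, its leader is truthful and $P$ is undisturbed, then $v_P$ occurs in $\Lambda_P$.

States and formulas are built as in Definition 5. Only the leader's formula mentions $w_P$.

*The deviations.* The deviation of $i\in P$ is truthful and guesses $g_{iQ}=x(z_{QP})$. A deviating leader submits $w_P$. A deviating follower draws its list as the original profile prescribes, then overwrites a uniformly random position with $w_P$.

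Fix a $K$-local profile with public seeds. Couple each unilateral deviation with the original play by using the same deal, seeds and original actions. Let $\Delta_i$ be the indicator that $i$'s deviation wins, minus the indicator that $i$ wins originally.

*The bad event.* Call the outcome *bad* if any of the following occurs:

1. some original announcement $y_{jP}$ with $j\in Q$ lies in $\ell_{PQ}\setminus\{z_{QP}\}$;
2. some original guess $g_{iQ}$ with $i\in P$ equals $x(z_{QP})$;
3. some $w_P$ occurs in $\Lambda_P$;
4. some $v_P$ occurs in $\Lambda_P$ but not in the overwritten list.

No agent of $U$ runs a monitor from another unit. So the argument of Lemma 1 bounds each of the first two probabilities by $n^2/q$. A follower's list is independent of $w_P$, so the third is at most $nL/q$. The fourth is at most $n/L$. The bad event therefore has probability at most
$$\eta=2n^2/q+nL/q+n/L.$$

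*Counting gains.* Suppose the outcome is not bad. Every deviation then satisfies (W1)–(W3), so the deviations of leaders and singletons win.

Call a unit *active* if it is undisturbed and has a truthful member in the original play. A truthful agent disturbs every other unit, so at most one unit is active.

In a disturbed unit, all members lose by (W2), since events 1 and 2 do not occur. In a unit with no truthful member, all lose by (W1). In both cases (W4) is vacuous, and it remains so when the follower deviates. Hence $\Delta_i=1$ for every member of an inactive unit.

An active singleton has $\Delta_i\ge0$. For an active pair $P$ there are two cases.

- *The leader wins.* Then it is truthful and $v_P=w_P$. This value is absent from $\Lambda_P$ and present in the overwritten list. So the follower gains $1$ and the leader gains $0$.
- *The leader loses.* Then the leader gains $1$. Since event 4 does not occur, overwriting preserves (W4), so the follower gains at least $0$.

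Thus $\sum_{i\in U}\Delta_i\ge|U|-1$ outside the bad event, and the sum is always at least $-|U|$. Taking expectations, some agent gains at least $1-1/|U|-2\eta$. Take $L=\lceil\sqrt q\rceil$ and let $q\to\infty$. ∎

*Proof of Theorem 2.* If $j\notin K_i$, then $\{i,j\}$ is sparse and Lemma 3 gives $1/2$. If all $|K_i|\le r$, Lemmas 2 and 3 give the lower bound $1-1/\lceil n/r\rceil$.

For the upper bound, split the agents into $\lceil n/r\rceil$ teams of size at most $r$, and let $K_i$ be the team of $i$. A uniformly random team is an independent set of $D_K$ that contains each agent with probability $1/\lceil n/r\rceil$. Apply Theorem 1. ∎

### A.4 Proof of Proposition 1

Take $\Gamma(D,q)$ with $D$ complete, but let an agent win if it is truthful and (2) fails for at most $2r-2$ rivals. The proof of Lemma 1 is unaffected. Fix an assignment with all $|K_i|\le r$, and a $K$-local profile.

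Call an agent *exposed* if at least $2r-1$ other agents run its monitor. At most $(r-1)n/(2r-1)<n/2$ agents are exposed. The informed strategy violates (2) only for rivals that forge. For an unexposed agent, it therefore wins unless some agent that does not run its monitor forges against it. By Lemma 1 it wins with probability at least $1-n/q$.

Let $I$ be the set of agents $i$ that win without being lucky against any $j\notin K_i$. If $i\in I$, then (2) fails for every truthful $j\notin K_i$. So at most $(2r-2)+r$ agents are truthful. All members of $I$ are truthful, and hence $|I|\le3r$ always.

Some unexposed agent $i$ therefore has $\Pr(i\in I)\le6r/n$, and so $u_i\le6r/n+n/q$. Its informed deviation gains at least $1-6r/n-2n/q$. Choose $q\ge2n/\eta$. ∎

### A.5 Proof of Theorem 3

*Upper bound.* Against the others' defaults, agent $i$ faces an MDP on the states $(s,m^i,t)$. Let $\beta_i$ be an optimal Markov policy and $v_i$ its value. Agent $i$ uses its seed to follow $\beta_i$ with probability $p=1/n$, and its default otherwise.

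All other agents use their defaults with probability $w=(1-p)^{n-1}$. Hence $u_i\ge pwv_i$, while any deviation yields at most $wv_i+1-w$. The gain is at most
$$1-w+w(1-p)v_i\ \le\ 1-pw=1-\theta_n.\tag{3}$$

*Lower bound.* We first note that all $p_1,\dots,p_n\in[0,1]$ satisfy
$$\min_i\ p_i\prod_{j\ne i}(1-p_j)\ \le\ \theta_n.\tag{4}$$
Indeed, the product of these $n$ numbers is $\prod_ip_i(1-p_i)^{n-1}\le\theta_n^n$. To apply (4), we must show that the agents cannot use their correlated hands as a public seed.

**Lemma 4 (Mixing).** *Let $\ell$ be a uniform line and $z$ a uniform point of $\ell$. For all $[0,1]$-valued functions $F$ and $G$,*
$$\big|\mathbb E[F(z)G(\ell)]-\mathbb E[F(z)]\,\mathbb E[G(\ell)]\big|\le q^{-1/2}.$$

*Proof.* For the line $\ell$ with coefficients $a,b$, put
$$\bar F(\ell)=\mathbb E[F(z)\mid\ell]=\frac1q\sum_{x\in\mathbb F}F(x,ax+b).$$
The values $ax+b$ at distinct $x$ are pairwise independent, so $\operatorname{Var}\bar F(\ell)\le1/q$. The left-hand side of the claim is $|\operatorname{Cov}(\bar F(\ell),G(\ell))|$. Apply the Cauchy–Schwarz inequality. ∎

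Take $\Gamma(D,q)$ with $D$ complete, and a $K^{\mathrm{own}}$-local profile with private seeds. Given the deal, the agents are truthful independently, with probabilities $f_i(h_i)$. Put $p_i=\mathbb E f_i(h_i)$. Agent $i$ is the only truthful agent with probability
$$c_i=\mathbb E\Big[f_i(h_i)\prod_{j\ne i}\big(1-f_j(h_j)\big)\Big].$$

Replace the $n(n-1)$ incident pairs $(z_{jk},\ell_{kj})$, one at a time, by independent pairs with the same marginals. The point and the line of a pair belong to different hands. So, once all other pairs are fixed, the integrand has the form $F(z_{jk})G(\ell_{kj})$ with $F$ and $G$ valued in $[0,1]$. By Lemma 4, each replacement changes the expectation by at most $q^{-1/2}$.

At the end the hands are independent, and each has its original law. Therefore
$$c_i\le p_i\prod_{j\ne i}(1-p_j)+n^2q^{-1/2}.$$

By (F1) and Lemma 1, $u_i\le c_i+n/q$. By (F2) and Lemma 1, the informed strategy yields at least $1-n/q$. For the agent attaining the minimum in (4), the gain is at least
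$$1-\theta_n-n^2q^{-1/2}-2n/q.\tag{5}$$
Let $q\to\infty$. ∎

### A.6 Proof of Corollary 1

Take $\Gamma(D,q)$ with $D$ complete. Each agent chooses only once. Its seedless own-monitor strategies are therefore the strategies of a finite Bayesian game, in which its type is its monitor state at the choice state. That game has an equilibrium by Nash's theorem [15]. No own-monitor deviation from it is profitable, yet its exploitability is at least (5). Take $q$ large. ∎

### A.7 Proof of Theorem 4

Let the strangers be agents $1$ and $2$, and make all others dummies. Fix $\eta\in(0,1)$. Put $\rho=\eta^2$ and $T=\lceil\eta^{-3}\rceil$, and take a power of two $q\ge T/\eta$.

*The game.* The horizon is $3T$, divided into $T$ slots of three transitions. Play begins in a cycle of three unlabelled waiting states. At the beginning of each slot, it leaves the cycle with probability $\rho$ by moving to a random deal state.

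From then on, every slot is a round of the collision game between agents $1$ and $2$, with each outcome state leading to a fresh deal. All rounds use the same states. The objectives are still $\varphi_i=\mathsf G(\mathsf{deal}\to\psi_i)$, so each agent must win every round that is played.

Let $\tau$ be the slot of the first round. Then
$$\Pr(\tau=k)\le\rho,\qquad\Pr(\text{no round is played})=(1-\rho)^T\le e^{-1/\eta}\le\eta.$$

Fix a seedless $K$-local profile. Given the history before a deal, each agent's monitor state at the next choice is a function of its new hand. So Lemma 1 holds in each round, conditionally on that history. Playing the informed strategy in every round therefore gives either agent at least $1-T/q\ge1-\eta$. It remains to show that one of the two agents has utility at most $4\eta$.

*What a monitor remembers.* Let $w$ be the trace before the deal of slot $k$. Suppose agent $i$ has won every round in $w$, of which there may be none. The formula $\psi_i$ looks only two steps ahead, so for every non-empty word $v$,
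$$wv\models\varphi_i\iff v\models\varphi_i.$$
By minimality, monitor $i$ at the choice state of slot $k$ depends only on the new hand, and not on $w$.

Consequently there is a number $a_{i,k}$ such that, after every such history, agent $i$ is truthful in slot $k$ with probability $a_{i,k}$. The same number applies whether or not slot $k$ is the first round. Put
$$A_{i,k}=\prod_{l=k}^Ta_{i,l},\qquad A_{i,T+1}=1.$$
For each $i$, these numbers are non-decreasing in $k$.

*Two bounds.* Let $j$ be the rival of $i$, and condition on $\tau=k$. To satisfy $\varphi_i$, agent $i$ must be truthful in each later round, having won all the earlier ones. Hence
$$\Pr(\varphi_i\mid\tau=k)\le A_{i,k+1}.\tag{6}$$
It must also win the first round, in which $j$ is truthful with probability $a_{j,k}$. By (F1) and Lemma 1,
$$\Pr(\varphi_i\mid\tau=k)\le1-a_{j,k}+1/q.\tag{7}$$

*Choosing the agent.* Let $\kappa$ be the least $k\in[T]$ with $\min(A_{1,k+1},A_{2,k+1})\ge\eta$. It exists because $k=T$ qualifies. If $\kappa>1$, choose $i$ with $A_{i,\kappa}<\eta$. Otherwise choose $i=1$.

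For $k<\kappa$, the right-hand side of (6) is below $\eta$. For $k\ge\kappa$ we have $A_{j,k+1}\ge\eta$, and so
$$\eta\sum_{k=\kappa}^T(1-a_{j,k})\ \le\ \sum_{k=\kappa}^T(1-a_{j,k})A_{j,k+1}=\sum_{k=\kappa}^T\big(A_{j,k+1}-A_{j,k}\big)\ \le\ 1.$$
Now add the probability that no round is played, use (6) for $\tau<\kappa$, and use (7) for $\kappa\le\tau\le T$:
$$u_i\ \le\ \eta+\eta+\frac\rho\eta+\frac1q\ \le\ 4\eta.$$
The exploitability is thus at least $1-5\eta$, and $\eta$ was arbitrary. ∎

### A.8 Proof of Theorem 5

*Upper bound.* Each player puts probability $1-1/n$ on its first action, and $1/n$ on a best reply to the others' first actions. Calculation (3) applies unchanged.

*Lower bound.* Let $q$ be the largest power of two with $q^{3(n-1)}\le N$, so that $1/q\le2N^{-1/(3n-3)}$. If $q=1$ the claim is vacuous, so assume $q\ge2$.

Draw a deal of the collision game on the complete graph. Consider the normal-form game in which each player receives $1$ if it wins the round and $0$ otherwise. Each player has $q^{3(n-1)}$ actions, and we duplicate actions to reach $N$. The payoff function of player $i$ is determined by $h_i$.

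Run the protocol on this random game. Each output is a function of the player's hand, the protocol's randomness and the transcript. Extend it arbitrarily to transcripts that cannot occur with that hand and randomness. The proof of Lemma 1 then applies with the transcript as the spare value. Each forgery event and each luck event thus has probability at most $B/q$.

Now condition on the deal and on the protocol's randomness. The output becomes a fixed product of mixed strategies. Under it, let $p_i$ be the probability that $i$ is truthful. Let $Z$ be the sum of the probabilities of all $2n(n-1)$ forgery and luck events. By (F1) and (F2), the informed action gains player $i$ at least
$$1-p_i\prod_{j\ne i}(1-p_j)-Z.$$
By (4), the exploitability of the output is at least $1-\theta_n-Z$.

Finally, $\mathbb EZ\le2n^2B/q\le4n^2BN^{-1/(3n-3)}$. So for some deal the expected exploitability is at least the stated bound. ∎

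### A.9 Proof of Proposition 2

We define the strategies and values $W_i(s,m,t)$ backwards in $t$. If $m$ is settled, or the episode stops at $(s,t)$, let $W_i(s,m,t)$ be $1$ when $m$ is accepting and $0$ otherwise. Where the episode continues, put
$$G_i(s,m,t,\boldsymbol a)=\sum_{s'}\mathcal P(s'\mid s,\boldsymbol a)\,W_i\big(s',\delta_i(m,\mathcal L(s')),t+1\big).$$

Let $\pi(s,t)$ be a Nash equilibrium of the one-shot game with payoffs $G_i(s,b_i^t,t,\cdot)$. Agent $i$ plays $\pi_i(s,t)$ whenever its monitor is settled or in its base state.

Next take an objective and a live non-base state $m$ of its monitor. Consider the one-shot game among the agents with that objective, with payoffs $G_i(s,m,t,\cdot)$ and with all other agents fixed to $\pi(s,t)$. When their monitor is in $m$, these agents play a fixed Nash equilibrium of this game.

For each live $m$, let $W_i(s,m,t)$ be agent $i$'s equilibrium payoff in the corresponding one-shot game. The resulting profile is seedless and $K^{\mathrm{own}}$-local.

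Consider any history at which monitor $i$ is in a live state $m$.

- If $m=b_i^t$, no monitor $j$ is live and outside its base state. This is clear if $\varphi_j=\varphi_i$, and otherwise the hypothesis would make monitor $i$ settled. So everybody plays $\pi(s,t)$.
- If $m\ne b_i^t$, the agents sharing $\varphi_i$ are also in $m$. All others are settled and play $\pi(s,t)$.

In both cases, the other agents act exactly as in the equilibrium that defines $W_i(s,m,t)$. When $m$ is settled, agent $i$'s payoff is already fixed. Backward induction over histories shows that $W_i(s_t,m^i_t,t)$ is both what agent $i$ obtains and the most it can obtain. ∎

### A.10 Proof of Proposition 3

Only agents $1$ and $2$ have choices, and the atoms of any other agent are always false. From an unlabelled $s_0$, nature moves with equal probability to a state labelled $\mathsf{apple}_2$ or to an unlabelled state. Both lead to the same unlabelled state, where each of the two agents chooses left or right.

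In the final state, $\mathsf{apple}_1$ holds exactly when the two choices agree. If agent $2$ chose right, then $\mathsf{apple}_2$ holds, and $\mathsf{zapped}_2$ holds with probability $1/2$. No other atoms hold.

Let $p_1$ and $p_0$ be the probabilities that agent $2$ chooses left with and without the early apple, and put $d=p_1-p_0$. Choosing right always gives agent $2$ the payoff $1/2$. Choosing left gives it $1$ with the early apple and $0$ without. Its best deviation therefore gains
$$\tfrac14(1-p_1)+\tfrac14p_0=\tfrac14(1-d).$$

Monitor $1$ does not record the early apple, so the two choices are independent. Agent $2$ chooses left with overall probability $(p_0+p_1)/2\in[d/2,\,1-d/2]$. Hence $u_1\le1-d/2$. By choosing left exactly after the early apple, agent $1$ obtains $(1+d)/2$, a gain of at least $d-1/2$.

If $d\le3/5$, agent $2$ gains at least $1/10$. Otherwise agent $1$ does. ∎
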